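# Estimating Mixed Memberships by Successive Projection: Exact Rates and a Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Sarkar and Chakrabarti proved that the spectral algorithm SPACL recovers the membership vector of every node in a Mixed Membership Stochastic Blockmodel. We ask how far their guarantee can be improved. For $K$ communities, degree parameter $n\rho$, separation $\lambda$, and a membership Gram matrix of condition number $\kappa$, their rate is $\kappa^{5/2}K^{3/2}/(\lambda\sqrt{n\rho})$, times logarithms and an eigenvalue factor. We prove the rate $\kappa^{3/2}\sqrt{K(K+\log n)}/(\lambda\sqrt{n\rho})$, and construct networks that attain it up to a constant whenever $K=O(\log n)$ or $\kappa=O(1)$. On one dense network with four communities, SPACL has constant error although error $(\log n/n)^{1/3}$ is achievable. We then locate the degree threshold for consistency at order $\log n$. For degrees between $\sqrt{\log n}$ and $\log n$, SPACL finds the corners of a different simplex, and its output for a node converges to the average membership of that node's *neighbors*. In this range, inserting the eigenvalue matrix into one step of the algorithm makes the average error vanish.

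## 1 Introduction

A scientist may publish in several fields, and a co-authorship network carries information about the share of each. The Mixed Membership Stochastic Blockmodel (MMSB) [3] describes such a network by giving node $i$ a probability vector $\theta_i\in\mathbb R^K$. If $\Theta$ has rows $\theta_i^T$, the adjacency matrix is generated by

$$P=\rho\,\Theta B\Theta^T,\qquad A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij}),$$

independently for $i\le j$. Here $B$ is symmetric and nonnegative, with largest entry $1$. A node is *pure* if $\theta_i$ is a vertex of the simplex.

The rows of the leading eigenvectors of $P$ lie in a simplex whose corners are the pure nodes. The SPACL algorithm of Mao, Sarkar and Chakrabarti [16] searches for these corners with the successive projection algorithm (SPA). Let $\lambda$ be the smallest singular value of $B$. Let $m$ and $\kappa$ be the smallest eigenvalue and the condition number of $\Theta^T\Theta$. For degrees growing faster than $\log^2n$, Theorem 3.5 of [16] bounds the error at every node by

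$$\tilde O\left(\frac{\psi(P)\,\kappa^{3/2}\sqrt{Kn}}{\sqrt\rho\,\lambda m}\right),\tag{1}$$

where $\psi(P)$ depends on the spacing of the eigenvalues. Its authors observe that (1) is a factor $\sqrt K$ above the bounds for other methods [4, 10]. It is not clear which factors in (1), or how much of the degree requirement, are due to the algorithm itself.

Later work improved the two ingredients of (1) separately. Row-wise eigenvector bounds were sharpened in [2, 14, 15]. For SPA, the bound of Gillis and Vavasis [8] was revisited by Jin et al. [11] and by Barbarino and Gillis [5]. The latter paper is closest to ours. It improves the analysis of the first step and proves that the bound of [8] is tight when the simplex and the noise are chosen adversarially. In a network, the input to SPA has orthonormal columns and the noise comes from random edges, so those examples do not transfer. Minimax lower bounds for the MMSB appear in [9, 17]. They apply to all estimators, and so cannot detect losses specific to SPACL.

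We establish the following.

**Node-wise error:** We remove a factor $\psi(P)\sqrt{\kappa n/m}$ from (1), along with the excess logarithms (Theorem 3.1).

**Matching lower bounds:** We construct networks on which the remaining dependence on $\kappa$ is attained (Theorem 3.2). We also find the exact dependence on $K$ in the balanced blockmodel, where the final normalization in SPACL costs a factor $\sqrt K$ (Theorem 3.3).

**Sparse networks:** We show that consistency breaks down at degree of order $\log n$, even for the average error (Theorem 3.5). We identify what SPACL estimates below this threshold, and how to correct it (Theorem 3.6).

## 2 Notations and Algorithms

We write $Y_i$ for row $i$ of a matrix $Y$, and $Y_S$ for the rows in a set $S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants. In Sections 3.3 and 4.4 they may also depend on the fixed model. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

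| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $d$, $L$ | $n\rho$, $\log n$ | $W$ | $A-P$ |
| $M$ | $\Theta^T\Theta$ | $m$, $\kappa$ | smallest eigenvalue and condition number of $M$ |
| $\lambda$, $\Lambda$ | $K$th singular values of $B$, $P$ | $\sigma$ | $1/(\lambda\sqrt{\rho m})$ |
| $VEV^T$ | rank-$K$ eigendecomposition of $P$ | $\mu$ | $\max_i\lVert V_i\rVert$ |
| $D_i$ | degree $\sum_jA_{ij}$ | $\bar\theta_i$ | $D_i^{-1}\sum_jA_{ij}\theta_j$ |

*Table 1: Notations.*

We condition on $\Theta$ throughout. As in [16], $B$ has full rank $K\ge2$ and every community has a pure node. Then $V=\Theta V_P$ for an invertible $V_P$ [16, Lemma 2.3], and hence

$$V_PV_P^T=M^{-1},\qquad V_PEV_P^T=\rho B .$$

These identities and $\mathbf 1^TM\mathbf 1=n$ give

$$\mu\le m^{-1/2},\qquad \Lambda\ge\rho\lambda m,\qquad n/m\le K\kappa.\tag{2}$$

**Algorithm 1 (SPACL, as analyzed in [16]).**

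1. Compute the $K$ eigenvalues $\hat E$ of $A$ that are largest in magnitude, and their eigenvectors $\hat V$.
2. (SPA) Repeat $K$ times: select the row of $\hat V$ farthest from the span of the rows already selected. Call the resulting index set $S$.
3. Set $\hat\Theta=\hat V\hat V_S^{-1}$.
4. Set $\tilde\theta_i=\mathcal N(\hat\theta_i)$, where $\mathcal N(x)=x_+/\|x_+\|_1$, or $\mathbf 1/K$ if $x_+=0$.

The bound (1) concerns $\hat\Theta$, which is also the SPOC estimator of [18]. The final output is $\tilde\Theta$. The implementation in [16] has a nearest-neighbor pruning step, which is excluded from the theory there. We exclude it too, and make no claim about its effect.

The map $\mathcal N$ is invariant under positive scaling. For every probability vector $\theta$, the triangle inequality gives

$$\|\mathcal N(x)-\theta\|_1\le2\|x-\theta\|_1.\tag{3}$$

With $\Pi$ ranging over permutation matrices, our losses are

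$$\mathrm{Err}(\hat\Theta)=\min_\Pi\max_i\|(\hat\Theta-\Theta\Pi)_i\|,\qquad \mathrm{Avg}(\hat\Theta)=\min_\Pi\frac1n\sum_i\|(\hat\Theta-\Theta\Pi)_i\|.$$

## 3 Main results

### 3.1 Node-wise error of SPACL

**Assumption 3.1.** For a sufficiently small absolute constant $c_0$, we have $\gamma:=\kappa K\sigma\sqrt{\log n}\le c_0$.

Up to logarithms, this is weaker than Assumption 3.2 of [16] by a factor $\psi(P)\sqrt{\kappa n/m}$.

**Theorem 3.1 (Upper bound).** *Under Assumption 3.1, with probability $1-O(n^{-2})$,*

$$\mathrm{Err}(\hat\Theta)\le C\kappa\sigma\sqrt{K+\log n},\qquad \mathrm{Err}(\tilde\Theta)\le C\kappa\sigma\sqrt{K(K+\log n)}.$$

*If SPA is run again on the rows of $\hat\Theta$ and returns $S'$, then $\mathrm{Err}(\hat V\hat V_{S'}^{-1})\le C\sigma\sqrt{K+\log n}$ on the same event.*

The second pass is the preconditioning of Gillis and Ma [7]. We include it to show that the lower bound below reflects a weakness of the algorithm, and not the difficulty of the instance.

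**Remark 3.1 (Comparison to eigenvector bounds).** A better eigenvector bound alone does not give Theorem 3.1. Substituting a row error of order $\sqrt{\rho(K+\log n)}/\Lambda$ into the argument of [16] still leaves an extra factor $\sqrt\kappa$.

### 3.2 Matching lower bounds

In this subsection $K$ divides $n$, $\rho,\lambda\in(0,1/2]$, and $B=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$. All parameters may vary with $n$.

**Definition 3.1 (Decoy network).** Let $K\ge4$, and let $m$ be a positive integer with $\kappa=n/(Km)\ge8$. Put $t=c_1\kappa\sigma\sqrt{\log n}$, for a small absolute constant $c_1$. Pair community 1 with 2 and community 3 with 4, and write $k'$ for the partner of $k$. The nodes are as follows.

- For each $k\le4$, there are one pure node and $m-1$ *decoys* with membership $(1-t)e_k+te_{k'}$.
- For each $k\in\{1,2\}$ and $l\in\{3,4\}$, there are $n/K-m$ nodes with membership $(e_k+e_l)/2$.
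- For each $k>4$, there are $n/K$ pure nodes.

**Theorem 3.2 (Dependence on $\kappa$).** *Suppose Assumption 3.1 holds. In the decoy network, $M$ has smallest eigenvalue $m$ and condition number $\kappa$, and w.h.p.*

$$\min\{\mathrm{Err}(\hat\Theta),\mathrm{Err}(\tilde\Theta)\}\ge c_1\kappa\sigma\sqrt{\log n}.$$

**Theorem 3.3 (Dependence on $K$).** *Suppose every community consists of $n/K$ pure nodes and Assumption 3.1 holds. Then w.h.p.*

$$\mathrm{Err}(\hat\Theta)\asymp\frac{\sqrt{K(K+\log n)}}{\lambda\sqrt{n\rho}}.$$

*If $K$ exceeds an absolute constant, then also $\mathrm{Err}(\tilde\Theta)\asymp\sqrt K\,\mathrm{Err}(\hat\Theta)$ w.h.p.*

**Corollary 3.4 (Exact worst-case rate).** *Let $K\ge4$ divide $n$, let $\rho,\lambda\le1/2$, and suppose $(\kappa K)^{3/2}\sqrt{\log n}\le c_0\lambda\sqrt{n\rho}$. Consider all models with these $n,\rho,K,\lambda$ and with condition number at most $\kappa$. If $K=O(\log n)$ or $\kappa=O(1)$, the worst-case order of $\mathrm{Err}(\hat\Theta)$ is*

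$$\frac{\kappa^{3/2}\sqrt{K(K+\log n)}}{\lambda\sqrt{n\rho}}.$$

*Proof.* By (2), $\sigma\le\sqrt{K\kappa}/(\lambda\sqrt d)$, so Theorem 3.1 gives the upper bound. For bounded $\kappa$, Theorem 3.3 gives the lower bound. For $\kappa\ge16$, use Theorem 3.2 with $m=\lceil n/(K\kappa)\rceil$. ∎

On this class, (1) reads $\tilde O\big(\psi(P)\kappa^{5/2}K^{3/2}/(\lambda\sqrt{n\rho})\big)$. Thus exactly one power of $\kappa$ and half a power of $K$ can be removed.

**Remark 3.2 (A dense network on which SPACL fails).** Take the decoy network with $K=4$ and $\rho=\lambda=1/2$, and choose $m$ so that $\gamma\in[c_0/2,c_0]$. Then $\kappa\asymp(n/\log n)^{1/3}$. The error of SPACL is bounded away from zero, while the second pass has error $O((\log n/n)^{1/3})$.

**Remark 3.3 (The factor $\sqrt K$).** For bounded $\kappa$, Theorem 3.1 and (3) give both estimators a node-wise $\ell_1$ error of $O\big(K\sqrt{K+\log n}/(\lambda\sqrt{n\rho})\big)$. Up to logarithms, this closes the gap to [4, 10] noted in [16]. In $\ell_2$, however, the power $K^{3/2}$ is correct for the final output. Step 4 collects many small positive errors and subtracts their total from one coordinate.

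### 3.3 Sparse networks and the Dirichlet prior

**Assumption 3.2.** $K$ and $B$ are fixed, and $d/\sqrt{\log n}\to\infty$. The empirical distribution of the $\theta_i$ converges weakly to a law $\pi$ whose support contains $e_1,\dots,e_K$.

Independent Dirichlet draws, with one pure node added per community, satisfy the condition on $\Theta$ almost surely. The matrix $\bar M=\int\theta\theta^Td\pi$ is positive definite. The lower limit on $d$ excludes little: for $d\ll\sqrt{\log n/\log\log n}$, the extreme eigenvalues of $A$ come from high-degree nodes rather than from $P$ [6].

**Theorem 3.5 (Sparsity threshold).** *Under Assumption 3.2, the following are equivalent:*

1. *$\mathrm{Err}(\hat\Theta)\to0$ in probability.*
2. *$\mathrm{Avg}(\hat\Theta)\to0$ in probability.*
3. *$d/\log n\to\infty$.*

Below the threshold, the output still has a limit at each node.

**Theorem 3.6 (SPACL estimates the neighbors).** *Suppose Assumption 3.2 holds and $d/\log n\to0$. Fix $\delta>0$. Run SPA either on all nodes, or only on those of degree at most $\tau$, for any deterministic cutoff $\tau\ge\delta d$. After a permutation of the communities, the following limits hold in probability.*

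*(a) $\displaystyle\max_{i:\,D_i\ge\delta d}\|\tilde\theta_i-\bar\theta_i\|\to0$.*

*(b) With $T(\theta)=\bar MB\theta/(\mathbf 1^T\bar MB\theta)$,*

$$\mathrm{Avg}(\tilde\Theta)\to\min_\Pi\int\|T(\theta)-\Pi\theta\|\,d\pi(\theta).$$

*This limit is positive for every $B$ unless $\pi$ is concentrated on the vertices.*

*(c) If Step 3 is replaced by $\hat\Theta=\hat V(\hat V_S\hat E)^{-1}$, then $\mathrm{Avg}(\tilde\Theta)\to0$.*

**Remark 3.4 (Dirichlet memberships).** For $\pi=\mathrm{Dirichlet}(\alpha_0\mathbf 1/K)$ and $B=I$, we get $T(\theta)=(\theta+\alpha_0\mathbf 1/K)/(1+\alpha_0)$. So even with perfectly separated communities, SPACL shrinks memberships toward the center by the factor $1/(1+\alpha_0)$.

**Remark 3.5 (Outliers).** SPA is known to be sensitive to extreme points [5, 11, 16]. Theorem 3.6 shows that discarding high-degree candidates does not change the limit. The cause is that, for $d\ll\log n$, even some nodes of ordinary degree have only nearly pure neighbors from a single community. Part (c) uses these neighborhoods to locate the true corners.

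## 4 Analysis

We express the eigenvector rows in membership coordinates, where the noise has size $\sigma$ per coordinate. In these coordinates SPA maximizes approximately $z^TM^{-1}z$. This function can be nearly flat along an edge of the simplex and steep across it, which produces the factor $\kappa$. Lemmas 4.1–4.3 are proved in the Appendix.

### 4.1 Eigenvector rows in membership coordinates

Our first tool is a variant of the leave-one-out bounds in [1, 2, 14].

**Lemma 4.1.** *Let $s=\sqrt{d+L}$, and suppose $s\le a\le c\Lambda$. With probability at least $1-Cn^{-2}-2\exp(-ca^2/(a+d))$, we have $\|W\|\le Cs$, the matrix $U=\hat V(V^T\hat V)^{-1}$ exists, $\|U-V\|\le Cs/\Lambda$, and*

$$\|W_i(U-V)\|\le\frac{Ca\mu}{\Lambda}\min\{s\sqrt L,\ D_i+d\}\qquad\text{for all }i.$$

On this event, define $Z=AUE^{-1}V_P^{-1}$, with rows $z_i^T$. Since $V^TU=I$, we have $AU=VE+WU$. Therefore

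$$Z=\Theta+\Xi+\rho^{-1}W(U-V)V_P^TB^{-1},\qquad \Xi:=\rho^{-1}WVV_P^TB^{-1}=\rho^{-1}W\Theta M^{-1}B^{-1}.\tag{4}$$

We denote the rows of $\Xi$ by $\xi_i^T$. Note that $\|\rho^{-1}V_P^TB^{-1}\|\le\sigma/\sqrt\rho$.

The matrices $Z$ and $\hat V$ have the same column space. Thus $\hat\Theta=ZZ_S^{-1}$ and $\hat V\hat V^T=ZGZ^T$, where $G=(Z^TZ)^{-1}$. In other words, Step 2 runs SPA on the points $z_i$ with inner product $G$. Finally, $Z=(V+WUE^{-1})V_P^{-1}$ implies that, with $\epsilon=s/\Lambda$,

$$|x^T(G-M^{-1})y|\le C\epsilon\,(x^TM^{-1}x)^{1/2}(y^TM^{-1}y)^{1/2}\qquad\text{for all }x,y.\tag{5}$$

The next lemma follows the induction of [8]. At each step it uses an estimate of the kind proved for the first step in [5].

**Lemma 4.2.** *Let $G$ be positive definite with condition number at most $\kappa$. Suppose $\|z_i-\theta_i\|\le\eta$, where the $\theta_i$ lie in $\mathrm{conv}\{0,e_1,\dots,e_K\}$ and include every $e_k$. If $\kappa\eta\sqrt K\le10^{-3}$, then SPA with inner product $G$ returns a set $S$ such that, in a suitable order, every row of $Z_S-I$ has norm at most $70\kappa\eta$.*

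For the lower bounds, we need some node in a large set to have unusually large noise.

**Lemma 4.3.** *Fix $\beta\in(0,1]$. Let $J\subset[n]$ and $x\ne0$ be deterministic, with $|J|\ge\sqrt n$. Suppose $\rho\|x\|^2\ge\beta L\|x\|_\infty^2$ and $\mathrm{Var}(W_ix)\ge\beta\rho\|x\|^2$ for all $i\in J$. Then w.h.p. $\max_{i\in J}W_ix\ge c(\beta)\sqrt{\rho L}\,\|x\|$.*

### 4.2 The upper bound

*Proof of Theorem 3.1.* We have $\lambda^2\le\|B\|_F^2/K\le K$, so

$$d\ge\rho m=\frac{\kappa^2K^2L}{\gamma^2\lambda^2}\ge\frac{KL}{\gamma^2}\ge K+L.\tag{6}$$

Hence $s\le\sqrt{2d}$, and (2) gives $\epsilon\le C\sigma\sqrt{K\kappa}$.

Apply Lemma 4.1 with $a=C\sqrt{dL}$. This is allowed because $a/\Lambda\le C\sigma\sqrt{K\kappa L}\le C\gamma$, and the failure probability is $O(n^{-2})$. By (2) and (4),

$$\|z_i-\theta_i-\xi_i\|\le C\frac{\sigma}{\sqrt\rho}\cdot\sigma\sqrt{K\kappa L}\cdot\sqrt{\frac{dL}{m}}\le C\gamma\sigma\sqrt L.\tag{7}$$

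For a unit vector $v$, the sum $W_iVv$ has variance at most $\rho$ and summands bounded by $\mu$. Bernstein's inequality, a $1/2$-net of size $5^K$, and (6) give

$$\max_i\|W_iV\|\le C\big(\sqrt{\rho(K+L)}+(K+L)\mu\big)\le C\sqrt{\rho(K+L)}$$

with probability $1-O(n^{-2})$. Consequently,

$$\max_i\|z_i-\theta_i\|\le\eta:=C\sigma\sqrt{K+L}.\tag{8}$$

By (5), $G$ has condition number at most $4\kappa$. Also $\kappa\eta\sqrt K\le C\gamma$. Lemma 4.2 therefore gives $Z_S=I+Q$, where the rows of $Q$ have norm at most $C\kappa\eta$ and $\|Q\|\le C\gamma\le1/2$. Now

$$\hat\theta_i-\theta_i=Z_S^{-T}(z_i-\theta_i-Q^T\theta_i),$$

and $Q^T\theta_i$ is a convex combination of the rows of $Q$. This proves the first bound, and (3) gives the second.

The second pass runs SPA on the same points $z_i$, with inner product $Z_S^{-1}Z_S^{-T}$. Its condition number is at most $9$, so the same argument gives error $C\eta$. ∎

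### 4.3 The lower bounds

We work on the event of the preceding proof. In both examples $\rho/2\le P_{ij}\le\rho\le1/2$, so $\mathrm{Var}(W_{ij})\ge\rho/4$. Since $\lambda\le1$ and $\kappa K=n/m$, (6) gives $m\ge n^{2/3}$.

*Proof of Theorem 3.2.* By symmetry, the block of $M$ for the first four communities has the following eigenvectors.

- $(1,1,1,1)$ has eigenvalue $n/K=\kappa m$.
- $u=(1,1,-1,-1)/2$ has eigenvalue $m$.
- $e_1-e_2$ and $e_3-e_4$ have eigenvalue $\nu=(\kappa-1)m/2+1+(m-1)(1-2t)^2\in[\kappa m/3,\kappa m]$.

The remaining block is $\kappa mI$. This proves the claims about $M$.

We show that the first selected node is not pure. This suffices: its true membership is then at distance at least $t$ from every vertex, while both estimators assign it a vertex exactly.

The first node maximizes $z_i^TGz_i$. By (5) and (8), this score is within $C\gamma/m$ of $\theta_i^TM^{-1}\theta_i$. We have $e_k^TM^{-1}e_k\ge1/(4m)$ for $k\le4$, and $e_k^TM^{-1}e_k\le1/(8m)$ for $k>4$. This rules out the pure nodes of communities $k>4$. By symmetry, it remains to show that w.h.p. some decoy beats the pure node $p$ of community 1.

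Set $f=M^{-1}e_1$ and $x=\rho^{-1}\Theta M^{-1}B^{-1}f$, so that $f^T\xi_i=W_ix$. Since $Bu=\lambda u$,

$$\|x\|^2\ge\frac{(u^TB^{-1}f)^2}{\rho^2m}=\frac{\sigma^2}{4\rho m^2},\qquad \|x\|_\infty\le\frac1{\rho\lambda m^2}.$$

Thus $\rho\|x\|^2/\|x\|_\infty^2\ge\rho m/4\ge L/4$. Apply Lemma 4.3 to the decoys of community 1, and Chebyshev's inequality to $W_px$. W.h.p., some decoy $i$ satisfies

$$f^T(\xi_i-\xi_p)\ge c\,\sigma\sqrt L/m.\tag{9}$$

Write $z_i-z_p=v-tw$, where $w=e_1-e_2$ and $v=(z_i-\theta_i)-(z_p-e_1)$. By convexity,

$$z_i^TGz_i-z_p^TGz_p\ge2z_p^TGv-2t\,z_p^TGw.\tag{10}$$

For the first term, (5), (7) and (8) give

$$|z_p^TGv-f^T(\xi_i-\xi_p)|\le\frac Cm\big(\epsilon\eta+\eta^2+\gamma\sigma\sqrt L\big)\le\frac{C\gamma\sigma\sqrt L}m.$$

For the second, use $Mw=\nu w$ and $\epsilon\sqrt\kappa\le C\gamma$:

$$|z_p^TGw|\le\frac C\nu+\frac{C\epsilon}{\sqrt{m\nu}}\le\frac C{\kappa m}.$$

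With (9), the right side of (10) is at least $2(c-C\gamma-Cc_1)\sigma\sqrt L/m$. This is positive when $c_0$ and $c_1$ are small. ∎

*Proof of Theorem 3.3.* Here $m=n/K$ and $\kappa=1$. Theorem 3.1 gives the upper bounds. Put $r=\sigma\sqrt{K(K+L)}\le2\gamma$. We first show that w.h.p. there are nodes $i,j$ in community 1 with

$$\|\xi_i-\xi_j\|_1\ge cr.\tag{11}$$

For $v\perp\mathbf 1$, we have $v^T\xi_i=W_i\Theta v/(\rho\lambda m)$.

*Case $K<L$.* Choose $v\in\{0,\pm1\}^K$ orthogonal to $\mathbf 1$, with at most one zero entry. Lemma 4.3 gives a node $i$ with $v^T\xi_i\ge c\sigma\sqrt{KL}$. For a fixed $j$, we have $v^T\xi_j=O_P(\sigma\sqrt K)$. This proves (11).

*Case $K\ge L$.* Fix $i\ne j$. The variables $(e_{2k}-e_{2k+1})^T(\xi_i-\xi_j)$, for $1\le k<K/2$, are independent. Each has variance at least $\sigma^2$ and summands bounded by $\sigma/\sqrt{\rho m}=o(\sigma)$. By the central limit theorem, each exceeds $\sigma/2$ in magnitude with probability at least $1/2$. The law of large numbers gives (11).

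Use the permutation from Theorem 3.1, since any other permutation gives error at least $1$. Let $p$ be the selected node of community 1. As $\|Z_S^{-1}-I\|\le C\gamma$, (7) and (8) show that, for $i$ in community 1,

$$h_i:=\hat\theta_i-e_1=Z_S^{-T}(z_i-z_p)\quad\text{satisfies}\quad\|h_i-(\xi_i-\xi_p)\|_1\le C\gamma r.$$

By (11), some $h=h_i$ has $\|h\|_1\ge cr$. Hence $\|h\|\ge cr/\sqrt K$, which is the lower bound for $\hat\Theta$.

For $\tilde\Theta$, Bernstein's inequality gives w.h.p., for all $l$,

$$|\mathbf 1^T\xi_l|=\frac{|W_l\mathbf 1|}{\rho m(\lambda+K(1-\lambda))}\le C\sqrt{L/d}\le\frac{Cr}{\sqrt K}.$$

So $|\mathbf 1^Th|\le Cr(\gamma+K^{-1/2})$. Theorem 3.1 also gives $\|h\|\le Cr/\sqrt K$. For large $K$ and small $c_0$, it follows that

$$\sum_{k\ne1}(\hat\theta_{ik})_+\ge\tfrac12(\|h\|_1+\mathbf 1^Th)-\|h\|\ge cr.$$

Since $\|\hat\theta_i\|_1\le2$, we conclude that $1-\tilde\theta_{i1}\ge cr/2$. ∎

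### 4.4 Sparse networks

Suppose Assumption 3.2 holds and $d=O(L)$. Then $M/n\to\bar M$, $\Lambda\asymp d$, $\mu=O(n^{-1/2})$ and $\epsilon\to0$. Apply Lemma 4.1 with $\sqrt L\ll a\ll d$. W.h.p., uniformly in $i$,

$$\sqrt n\,\|W_i(U-V)\|=o(D_i+d).\tag{12}$$

*Proof of Theorem 3.6.* Let $\tau=\infty$ if there is no cutoff, and call $i$ a *candidate* if $D_i\le\tau$. Put

$$\Delta_*=\frac{L}{\log(L/d)},\qquad \Delta=\min\{\tau,\Delta_*\}.$$

Note that $\Delta_*/d\to\infty$.

*Step 1: a second coordinate system.* Let $Y=AUV_P^{-1}=\rho ZBM$, with rows $y_i^T$. Then $\hat\Theta=YY_S^{-1}$, and SPA acts on the $y_i$ with inner product $(Y^TY)^{-1}$. By (5), this matrix has bounded condition number. Since $P(U-V)=0$, we have $Y=A\Theta+W(U-V)V_P^{-1}$. Together with $\|V_P^{-1}\|\le\sqrt n$ and (12), this gives

$$y_i=\sum_jA_{ij}\theta_j+o(D_i+d)\qquad\text{uniformly in }i.\tag{13}$$

*Step 2: an enclosing simplex.* The bound $\Pr(D_i\ge x)\le(ed/x)^x$ and a union bound give $\max_iD_i\le(1+o(1))\Delta_*$ w.h.p. By (13), for every candidate, $y_i/\Delta$ is within $o(1)$ of $\mathrm{conv}\{0,e_1,\dots,e_K\}$.

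*Step 3: every corner is reached.* Fix $k$ and $\zeta\in(0,1/2)$, and choose $l$ with $B_{lk}>0$. There are a constant $\alpha>0$ and disjoint sets $J,J'$, each of size at least $\alpha n$, whose memberships are within $\zeta$ of $e_l$ and $e_k$ respectively. Between these sets, $P_{ij}\ge\beta\rho$ with $\beta=B_{lk}/4$.

Let $h=\lfloor(1-\zeta)\Delta\rfloor$. Call $i\in J$ *good* if it has exactly $h$ neighbors outside $J$, all of them in $J'$. These events are independent, and each has probability at least

$$\binom{|J'|}h(\beta\rho)^h(1-\rho)^n\ge\Big(\frac{\alpha\beta d}h\Big)^he^{-2d}\ge n^{-1+\zeta-o(1)}.$$

The last inequality uses $h\le(1-\zeta)\Delta_*$ and $d=o(L)$. So w.h.p. we can choose $\lceil n^{\zeta/2}\rceil$ good nodes, without examining the edges inside $J$.

W.h.p. the chosen nodes have no edges among themselves, because $n^\zeta\rho\to0$. Each of them, independently, has no edge to the rest of $J$ with probability at least $e^{-2d}=n^{-o(1)}$. Hence w.h.p. some node has degree $h$ and all its neighbors in $J'$. It is a candidate, and by (13) it satisfies $\|y_i/\Delta-e_k\|\le2\zeta+o(1)$.

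*Step 4: the limits.* Since $\zeta$ is arbitrary, Lemma 4.2 applies to the candidate points $y_i/\Delta$ with $\eta=o_P(1)$. After reordering,

$$Y_S=\Delta(I+o_P(1)),\qquad \Delta\hat\theta_i=\sum_jA_{ij}\theta_j+o_P(1)(D_i+d),\tag{14}$$

uniformly in $i$. Dividing by $D_i$ and using (3) proves (a).

For (b), note that $\mathbb E\|\sum_jW_{ij}\theta_j\|^2\le d$. So for all but $o_P(n)$ nodes,

$$\sum_jA_{ij}\theta_j=d\,(\bar MB\theta_i+o(1)).$$

Moreover $\mathbf 1^T\bar MB\theta\ge c$ on the simplex, because $\bar M\mathbf 1$ is positive and $B$ has no zero column. By (14), $\tilde\theta_i=T(\theta_i)+o_P(1)$ for these nodes. Weak convergence gives the stated limit.

Suppose this limit is zero. By continuity, $T$ maps each vertex to a vertex, so each column of $\bar MB$ has one nonzero entry. For every $l$ there is a $k$ with $B_{lk}>0$, and $\bar MBe_k\ge B_{lk}\bar Me_l$ entrywise. Hence $\bar M$ is diagonal, and $\pi$ is concentrated on the vertices.

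For (c), use $\hat V_S\hat E=A_S\hat V$ to write

$$\hat V(\hat V_S\hat E)^{-1}=U(A_SU)^{-1}=\big(\Theta+(U-V)V_P^{-1}\big)Y_S^{-1}.$$

Since $\|(U-V)V_P^{-1}\|_F=o(\sqrt n)$, the claim follows from (14) and (3). ∎

*Proof of Theorem 3.5.* Statement 3 implies statement 1 by Theorem 3.1, and statement 1 clearly implies statement 2. If statement 3 fails, pass to a subsequence on which $d/L$ converges. If the limit is zero, (14) with $\Delta=\Delta_*\gg d$ shows that $\hat\theta_i\to0$ for most nodes, so statement 2 fails. It remains to treat $d\asymp L$.

Write $|z|^2=z^T\bar M^{-1}z$, and choose $k$ to maximize $R=|e_k|$. Set $f=\bar M^{-1}e_k$ and $x=\rho^{-1}\Theta M^{-1}B^{-1}f$. Then

$$Px=\Theta f,\qquad W_ix=f^T\xi_i,\qquad \|x\|_\infty\le C/d.$$

For $0<\zeta\le R^2/2$, the set $J=\{i:f^T\theta_i\ge R^2-\zeta\}$ has size of order $n$. For $i\in J$, Cauchy–Schwarz gives $\sum_jP_{ij}x_j^2\ge R^4/(4d)$. So Lemma 4.3 applies with $\beta$ independent of $\zeta$, and w.h.p. some $i\in J$ has $f^T\xi_i\ge c$.

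Now take $\zeta$ small. W.h.p. $\max_iD_i=O(d)$, so by (12) the last term of (4) has rows of norm $o(1)$. Hence $|z_i|\ge f^Tz_i/R\ge R+c$. Since $nG\to\bar M^{-1}$, the first selected point is bounded away from every vertex. Thus $Q=I-\Pi Z_S$ satisfies $\|Q\|\ge c$ for every $\Pi$.

Finally,

$$\Theta Q=(\Theta-Z)+(\hat\Theta-\Theta\Pi)Z_S.$$

The average row norm on the left is at least $\|MQ\|/n\ge c\|Q\|$. On the right, $\|Z-\Theta\|_F=O(\epsilon\sqrt n)$ and $\|Z_S\|\le1+\|Q\|$. For the best $\Pi$, this gives

$$\mathrm{Avg}(\hat\Theta)\ge\frac{c\|Q\|-o(1)}{1+\|Q\|},$$

which is bounded away from zero. ∎

## 5 Conclusion

In the worst case, the node-wise guarantee for SPACL can be improved from $\kappa^{5/2}$ to $\kappa^{3/2}$ and from $K^{3/2}$ to $K$, and neither exponent can be lowered further. Its degree requirement can be weakened to $n\rho\gg\log n$. For degrees between $\sqrt{\log n}$ and $\log n$, it estimates neighborhood averages instead of memberships.

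Two questions remain open here. When $\kappa$ and $K/\log n$ both diverge, our upper and lower bounds differ by a factor of at most $\sqrt{K/\log n}$. Also, we have shown that degree cutoffs leave the sparse limit unchanged, but we have not determined the limit under nearest-neighbor pruning.

## Appendix

### A Proof of Lemma 4.1

We use two published inequalities. The first is that $\|W\|\le C_0s$ with probability at least $1-n^{-2}$. This is [13, Theorem 5.2] with degree parameter $d+L$; the diagonal contributes at most $1$.

The second is the vector Bernstein inequality [19]. If independent centered vectors satisfy $\sum_j\mathbb E\|\zeta_j\|^p\le p!\,v/2$ for all integers $p\ge2$, then

$$\Pr\Big(\big\|\sum_j\zeta_j\big\|\ge x\Big)\le2e^{-x^2/(2v+2x)}.$$

**An exponential norm.** For a matrix $Y$ with $n$ rows, define

$$\|Y\|_{\exp}=\inf\Big\{t>0:\frac1n\sum_je^{\|Y_j\|/t}\le e\Big\}.$$

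This is a norm, it is monotone in the row norms, and

$$\|Y\|_{\exp}\le\max_j\|Y_j\|,\qquad \|Y\|_{\exp}\le2\|Y\|_F/L.\tag{15}$$

For the second bound, take $t=2\|Y\|_F/L$ and use $e^x\le1+x+x^2e^x/2$. The average is then at most $1+L/(2\sqrt n)+L^2/(8\sqrt n)\le e$.

If $\|Y\|_{\exp}\le1$, then $\sum_j\mathbb E\|W_{ij}Y_j\|^p\le e\,d\,p!$. So for any $Y$ independent of $W_i$ and any $q>0$,

$$\Pr\big(\|W_iY\|>C(\sqrt{dq}+q)\|Y\|_{\exp}\big)\le2e^{-q}.\tag{16}$$

For $q=3L$, the factor $C(\sqrt{dq}+q)$ is at most $Cs\sqrt L$.

**Deterministic estimates.** Suppose $\|W\|\le C_0s$. By Weyl's inequality, the entries of $\hat E$ have magnitude at least $\Lambda-\|W\|$, and the other eigenvalues of $A$ have magnitude at most $\|W\|$. The identity

$$(I-VV^T)\hat V=(I-VV^T)W\hat V\hat E^{-1}$$

bounds the norm of its left side by $Cs/\Lambda$. Hence $H=V^T\hat V$ has singular values in $[0.9,1]$, and $X=U-V$ has norm at most $Cs/\Lambda$.

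We have $AU=UN$, where $N=H\hat EH^{-1}$ and $\|N^{-1}\|\le2/\Lambda$. Projecting gives $XN=(I-VV^T)WU$, so

$$\|X_j\|\le C(\|W_jU\|+s\mu)/\Lambda.\tag{17}$$

Let $W^{(i)}$ be $W$ with row and column $i$ set to zero. Define $U^{(i)}$, $N^{(i)}$ and $X^{(i)}$ from $P+W^{(i)}$ in the same way. If $\|W^{(i)}\|>C_0s$, set $U^{(i)}=V$. Then $U^{(i)}$ is independent of $W_i$. Since $\|W^{(i)}\|\le\|W\|$, the analog of (17) holds and gives $\|U^{(i)}_i\|\le2\mu$.

Put $y_i=\|W_iU^{(i)}\|$ and $F=I-\hat V\hat V^T$. Then $\|(W-W^{(i)})U^{(i)}\|_F\le y_i+Cs\mu$, and

$$FU^{(i)}N^{(i)}=AFU^{(i)}-F(W-W^{(i)})U^{(i)}.$$

As $\|AF\|\le C_0s$, this yields $\|FU^{(i)}\|_F\le C(y_i+s\mu)/\Lambda$.

The difference $R^{(i)}=U^{(i)}-U$ satisfies $V^TR^{(i)}=0$, so $\|\hat V^TR^{(i)}\|_F\le\|R^{(i)}\|_F/2$. Therefore $\|R^{(i)}\|_F\le2\|FR^{(i)}\|_F=2\|FU^{(i)}\|_F$. Using $\|W_iU\|\le y_i+C_0s\|R^{(i)}\|_F$ in (17), we obtain

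$$\|X_i\|+\|R^{(i)}\|_F\le C(y_i+s\mu)/\Lambda.\tag{18}$$

**Bounding the exponential norms.** Let $g_i=y_i/\|U^{(i)}\|_{\exp}$. By (16), $\max_ig_i\le Cs\sqrt L$ with probability $1-O(n^{-2})$.

The arithmetic-geometric mean inequality and (16) also give $\Pr(g_i>a/2+bq)\le2e^{-q}$, where $b=C(1+d/a)\le Ca$. Integrating this tail,

$$\mathbb E\,e^{(g_i-a)_+/(2b)}-1\le2e^{-a/(2b)}.$$

By Markov's inequality, with probability at least $1-2e^{-a/(2b)}$,

$$\|(g-a)_+\|_{\exp}\le2b,\qquad\text{and hence}\qquad\|g\|_{\exp}\le Ca.\tag{19}$$

Let $u=\max\{\mu,\max_i\|U^{(i)}\|_{\exp}\}$. From (15), (18) and (19),

$$\|X\|_{\exp}\le\frac{Cau}\Lambda,\qquad\|R^{(i)}\|_{\exp}\le\frac{Csu}{\Lambda\sqrt L}.\tag{20}$$

Since $U^{(i)}=V+X+R^{(i)}$, we get $u\le\mu+Cau/\Lambda$, and so $u\le2\mu$. Now (18) gives $\|X_j\|\le C_1(g_j+a)\mu/\Lambda$ for an absolute constant $C_1$.

**The row-wise remainder.** Put $\omega_i=\min\{s\sqrt L,D_i+d\}$. We have $\omega_i\ge s$, because $d\ge\Lambda\ge s$.

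Write $X^{(i)}=X'+X''$, where $X'$ is obtained by projecting each row onto the ball of radius $h=2C_1a\mu/\Lambda$. Both parts are independent of $W_i$. Moreover,

$$\|X''_j\|\le C_1(g_j-a)_+\,\mu/\Lambda+\|R^{(i)}_j\|.$$

By (19) and (20), $\|X''\|_{\exp}\le C(b+s/\sqrt L)\mu/\Lambda$.

Apply (16) to both parts with $q=3L$, and note also that $\sum_j|W_{ij}|\le D_i+d$. Outside a further event of probability $O(n^{-2})$, for all $i$,

$$\|W_iX'\|\le Ch\,\omega_i,\qquad \|W_iX''\|\le\frac{C(d\sqrt L+s^2)\mu}\Lambda\le\frac{Ca\mu\,\omega_i}\Lambda.$$

These bounds give $y_i\le\|W_iV\|+\|W_iX^{(i)}\|\le C\mu(D_i+d)$. We already know that $y_i\le C\mu s\sqrt L$, so $y_i\le C\mu\omega_i$. By (18),

$$\|W_iR^{(i)}\|\le C_0s\|R^{(i)}\|_F\le Ca\mu\,\omega_i/\Lambda.$$

The lemma follows from $X=X'+X''-R^{(i)}$. ∎

### B Proof of Lemma 4.2

Rescale $G$ so that its norm satisfies $\|x\|\le|x|\le\sqrt\kappa\|x\|$. Let $|x|_r$ be the distance, in this norm, from $x$ to the span of the first $r$ selected points. Put $e_0=0$.

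We prove by induction that, after relabeling the communities, the selected points satisfy

$$\|z_{i_l}-e_l\|\le70\kappa\eta,\qquad|e_l|_l\le18\kappa\eta\qquad(1\le l\le r).$$

Assume this for some $r<K$. The matrix with columns $z_{i_l}-e_l$ has norm at most $0.07$. So for every vector $y$ in the selected span, its last $K-r$ coordinates satisfy $\|y_{>r}\|\le\|y\|/10$. Applying this to the Euclidean projection of $x$ onto the span gives $|x|_r\ge\|x_{>r}\|-\|x\|/10$. In particular,

$$|e_k|_r\ge0.9,\qquad|e_k-e_l|_r\ge1/2\qquad(k>r,\ 0\le l\le K,\ l\ne k).$$

Let $R=\max_k|e_k|_r\in[0.9,\sqrt\kappa]$. Let $i$ be the next selected node, and write $\theta_i=\sum_{k=0}^Kp_ke_k$ as a convex combination. Comparing $z_i$ with a point near a maximizing vertex gives $|\theta_i|_r\ge R-2\sqrt\kappa\eta$. Therefore

$$\sum_kp_k(R^2-|e_k|_r^2)+\sum_{k<l}p_kp_l|e_k-e_l|_r^2=R^2-|\theta_i|_r^2\le4\kappa\eta.\tag{21}$$

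All terms on the left are nonnegative. For $k\le r$ we have $R^2-|e_k|_r^2\ge1/2$, so $\sum_{k\le r}p_k\le8\kappa\eta$. The second sum then gives

$$\sum_{k<l}p_kp_l\le16\kappa\eta+(8\kappa\eta)^2\le17\kappa\eta.$$

Hence $\max_kp_k\ge\sum_kp_k^2\ge1-34\kappa\eta$. The maximizing index $k$ exceeds $r$, and $\|z_i-e_k\|\le68\kappa\eta+\eta\le70\kappa\eta$.

Finally, Cauchy–Schwarz and (21) give

$$|\theta_i-e_k|_r^2\le(1-p_k)\sum_{l\ne k}p_l|e_l-e_k|_r^2\le34\kappa\eta\cdot8\kappa\eta.$$

Thus $|e_k|_{r+1}\le|z_i-e_k|_r\le17\kappa\eta+\sqrt\kappa\eta\le18\kappa\eta$. Relabeling $k$ as $r+1$ completes the induction. ∎

### C Proof of Lemma 4.3

We use Kolmogorov's converse exponential inequality [12, Lemma 8.1]. There are absolute constants $C_2,c_2$ with the following property. If $T$ has variance $v$ and is a sum of independent centered variables bounded by $b$, then $\Pr(T>r)\ge e^{-r^2/v}$ whenever $r\ge C_2\sqrt v$ and $rb\le c_2v$.

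Let $J_0$ consist of the $\lceil n^{1/4}\rceil$ nodes of $J$ with the smallest $|x_j|$. Then $\sum_{j\in J_0}x_j^2=o(\|x\|^2)$. The sums $T_i=\sum_{j\notin J_0}W_{ij}x_j$, for $i\in J_0$, are independent. Their variances satisfy $\beta\rho\|x\|^2/2\le v_i\le\rho\|x\|^2$.

Take $r=2c\sqrt{\rho L}\|x\|$. Then

$$r/\sqrt{v_i}\to\infty,\qquad r\|x\|_\infty\le4c\beta^{-3/2}v_i,\qquad r^2/v_i\le8c^2L/\beta.$$

For small $c=c(\beta)$, we get $\Pr(T_i>r)\ge n^{-1/8}$. So w.h.p. the largest $T_i$ exceeds $r$.

The maximizing index $i$ is independent of the edges inside $J_0$. By Chebyshev's inequality, $\sum_{j\in J_0}W_{ij}x_j=O_P(\sqrt\rho\|x\|)=o_P(r)$. Hence $W_ix\ge r/2$ w.h.p. ∎
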